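# Adaptive observers for neuronal circuits embedded in unknown networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the gated maximal conductances of a few recorded neurons can be estimated online while those neurons exchange chemical synapses with a hidden network of unknown size and wiring. The kinetics, reversal potentials and capacitances of the recorded circuit are known, and the input and total conductance of every neuron are bounded. We first show that, for applied currents with bounded derivatives, a hidden network with two synaptic reversal potentials can exactly conceal any small change of the conductances. We then derive a linear regression that holds for every hidden network, and an observer that measures it with brief current pulses. Suppose that half-activations are distinct, that the electrodes can clamp the recorded neurons, and that unknown time-varying inputs lie at least $d$ synapses away. For small measurement errors $\delta$, the best worst-case asymptotic error of a deterministic scheme is then of order $\delta^{(2d-2)/(2d+1)}$. For $d=1$ it does not vanish. Pulses with random signs achieve $O(\delta)$ almost surely for every $d$, provided that the hidden inputs and measurement errors are independent of the signs.

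## I. Introduction

Intracellular electrodes reach a handful of neurons at a time. In an intact preparation, these neurons receive synapses from many unrecorded cells and influence those cells in return. The currents one would like to monitor are then mixed with a synaptic current that is large, correlated with the recorded voltage, and generated by a system of unknown order.

Burghi and Sepulchre [1] designed a globally convergent recursive least squares (RLS) observer for the maximal conductances of a neuronal circuit. That observer and its distributed version [2] compute each synaptic gate from a measured presynaptic voltage. A synapse from an unrecorded cell counts as unstructured uncertainty, for which the error bound is proportional to the neglected current [1, Sec. IV-C]. Consistency under background activity is proved in [3], where that activity is an independent zero-mean current noise. Other methods model the hidden conductances as Ornstein–Uhlenbeck processes [4], [5], or exploit a repeating network rhythm [6]. High-frequency currents are used in [7] to measure the synaptic conductances themselves. Reconstruction of linear networks with hidden states is studied in [8]. We know of no guarantee for a conductance-based circuit in feedback with an arbitrary hidden network.

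We ask how accurately the recorded conductances can be estimated when the hidden network is neither measured nor modelled. Under the assumptions of Section II, the answer has three parts.

1. **Spiking is not enough.** Let the applied current be constant or sinusoidal, as in the simulations of [1]. A hidden network with two synaptic reversal potentials can then conceal any small change of the conductances for all time (Theorem 1).
2. **Synaptic distance sets the accuracy.** A neuron's own gates react to a current pulse at a lower order in time than any loop through a hidden cell. This yields a regression free of hidden quantities (Proposition 1) and an adaptive observer (Theorem 2). With distinct half-activations and two synaptic reversal potentials, the optimal deterministic error is of order $\delta^{(2d-2)/(2d+1)}$, uniformly in the size of the network (Theorem 3).
3. **Randomization removes the need for distance.** With distinct half-activations, random pulse signs give an asymptotic error $O(\delta)$ when the disturbances are independent of the signs (Theorem 4). This includes $d=1$, where every deterministic scheme fails in the worst case even without noise.

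Several of our tools are classical. Obtaining Lie derivatives from fast probing is the idea of virtual measurements [9], [10]. We implement it with the Chen–Fliess expansion [11] and the linear independence of iterated integrals (cf. [12]). The balance between truncation and noise is that of numerical differentiation [13]. We also use flatness [14], the separation of sigmoids by their complex poles [15], and stimulation as an instrumental variable (cf. [16]). The contributions are the regression, the matching lower bound, and guarantees that hold over all hidden networks.

Section II fixes the model class. Sections III and IV treat deterministic and randomized estimation, and Section V applies the results to the models of [1]. The longer proofs are in the Appendix.

### A. Notation

For vectors, $\|\cdot\|$ is the maximum norm, $\circ$ is the entrywise product, and $\mathbf e_p$ is the $p$th unit vector. For a signal on $[0,\infty)$, $\|\cdot\|_m$ is the $W^{m,\infty}$ norm, which is the largest supremum norm of the derivatives of order $0,\dots,m$.

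Constants $C$, including those implied by $O(\cdot)$, may depend on the data of Assumption 1, the recorded circuit, $d$, and the fixed design constants. They never depend on the size or wiring of the hidden network, the time, the pulse length, or $\delta$.

## II. System class

### A. Conductance-based network model

We use the network model of [1]. Each neuron of a finite network obeys

$$c_i\dot v_i=-\mu_{\mathrm L,i}(v_i-\nu_{\mathrm L,i})-\sum_{j\in\mathcal J_i}\mu_jM_j\,(v_i-\nu_j)+u_i. \tag{1}$$

Each current $j\in\mathcal J_i$ has its own gates. For an *intrinsic* current, $M_j$ is a product of positive integer powers of one or two gates $w_l$. For a *synaptic* current from neuron $p$, $M_j=s_j$. The gates obey

$$\tau_l(v_i)\dot w_l=\sigma_l(v_i)-w_l,\qquad \dot s_j=a_j\sigma_j(v_p)(1-s_j)-b_js_j, \tag{2}$$

with functions of the form

$$\sigma(v)=\frac1{1+e^{-(v-\rho)/\kappa}},\qquad \tau(v)=\underline\tau+(\overline\tau-\underline\tau)e^{-(v-\zeta)^2/\chi^2}.$$

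Here $a_j,b_j,\underline\tau,\overline\tau>0$ and $\kappa,\chi\neq0$, with $\kappa>0$ for synapses. The constant $\rho$ is the *half-activation*.

**Assumption 1.** The kinetics, exponents and reversal potentials of the gated currents come from a fixed finite list of types. There are constants $B\ge2$ and $\bar u>2B^2$ such that all reversal potentials lie in $[-B,B]$, all $\mu_j\geq0$, and for every neuron

$$B^{-1}\le c_i\le B,\qquad \mu_{\mathrm L,i}\ge B^{-1},\qquad \mu_{\mathrm L,i}+\sum_{j\in\mathcal J_i}\mu_j\le B,\qquad |u_i(t)|\le\bar u .$$

The numbers of neurons and synapses are unrestricted. The inequality $\bar u>2B^2$ lets an electrode overcome the membrane currents.

Let $x$ be the state of the whole network. Let $X$ be the box in which all gates lie in $[0,1]$ and all voltages satisfy $|v_i|\le v_{\max}:=B+B\bar u$. The vector field does not point outwards on any face of $X$, so $X$ is positively invariant (cf. [1, Lemma 1]). We always take $x(0)\in X$.

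### B. Problem statement

Neurons $1,\dots,n$ are *recorded*, and the others are *hidden*. From now on $v$ and $u$ denote the vectors of recorded voltages and applied currents. We choose $u$ and measure

$$y=v+e,\qquad \|e(t)\|\le\delta\le1,$$

where $e$ is measurable.

A gated current of a recorded neuron is *visible* if it is intrinsic or its presynaptic neuron is recorded. We assume there is at least one. Let $\theta$ collect the maximal conductances of the visible currents, and let $w$ collect their gates. These currents contribute $\Phi(v,w)\theta$ to $\dot v$, where $\Phi_{ij}=-M_j(w)(v_i-\nu_j)/c_i$ for $j\in\mathcal J_i$ and $\Phi_{ij}=0$ otherwise. Their gates obey

$$\dot w=A(v)w+b(v). \tag{3}$$

The functions $\Phi$, $A$ and $b$ are known, and the aim is to estimate $\theta$. The leak conductances are left out of $\theta$ because a synapse from a resting hidden neuron acts exactly as a leak.

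The matrix $A$ is diagonal, with entries at most $-\lambda$ for some $\lambda>0$. By variation of constants, two solutions of (3) in the unit cube, driven by voltages $v$ and $v'$ in a fixed bounded set, satisfy

$$\|w(t)-w'(t)\|\le e^{-\lambda t}\|w(0)-w'(0)\|+C\|v-v'\|_0. \tag{4}$$

Some hidden neurons are *driven*: their inputs are unknown measurable signals. The other hidden neurons have unknown constant inputs.

**Definition 1.** A network has *depth* $d$ if every directed path from a driven neuron to a recorded neuron contains at least $d$ synapses.

Every network has depth 1, and a network without driven neurons has every depth.

A *deterministic scheme* is a causal rule that generates $u(t)$ and an estimate $\hat\theta(t)$ from $y$, respects the bound $\bar u$, and gives a solvable closed loop. The best achievable accuracy is

$$\mathcal E_d(\delta)=\inf_{\text{schemes}}\ \sup\ \limsup_{t\to\infty}\|\hat\theta(t)-\theta\|.$$

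The supremum runs over all networks of depth $d$ that satisfy Assumption 1 and have the given $\Phi,A,b$. It also runs over all initial states, hidden inputs, errors $e$ and closed-loop solutions.

## III. Estimation of the recorded conductances

### A. Challenges posed by hidden neurons

We begin with what a hidden network can conceal.

**Theorem 1.** *Let Assumption 1 hold, with two synaptic types of different reversal potentials in the list, and let $d\ge1$. Let $\theta$ have positive entries, with the leak and visible conductances of each recorded neuron summing to less than $B$. Then $2nd$ hidden neurons can be attached to form a network of depth $d$ with the following properties. Let $v$ be its response to an applied current $u$ while the hidden neurons rest.*

*(i) Suppose $\|u\|_{2d-2}\le L$. There is $\varepsilon_0>0$, depending on $u$ only through $L$, with this property. If $\theta$ is replaced by any $\theta'$ with $\|\theta'-\theta\|\le\varepsilon_0$, then suitable hidden inputs and hidden initial states give exactly the same response $v$.*

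*(ii) There are $\varepsilon_0,\delta_0>0$, independent of $u$, with this property. If $0<\delta\le\delta_0$ and $\theta$ is replaced by any $\theta'$ with*
$$\|\theta'-\theta\|\le\varepsilon_0\,\delta^{(2d-2)/(2d+1)},$$
*then suitable hidden inputs and hidden initial states give a response $v'$ with $\|v'-v\|_0\le\delta$.*

*Proof.* See Appendix A. ∎

Both statements hold for all $t\ge0$ and need no stability of the recorded circuit. Part (i) applies even if the regressor of [1] is persistently exciting. For $d=1$, it covers every admissible input.

### B. A regression free of hidden quantities

Fix a recorded neuron $p$. Let $f$ be the vector field of the whole network when $u$ equals a constant $u^0$ and the driven neurons have zero input. Write $L_0$ for the Lie derivative along $f$, and $L_1=\partial_{v_p}$. For a binary word $\omega=\omega_1\cdots\omega_m$ of length $|\omega|=m$, put $L_\omega=L_{\omega_1}\cdots L_{\omega_m}$. Define the known matrix $\Xi_p$ by

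$$\Xi_p(v,w)\,\theta=\partial_w[\Phi(v,w)\theta]\;\partial_{v_p}[A(v)w+b(v)].$$

**Proposition 1.** *For every hidden network, and at every state,*

$$L_{100}v-L_{010}v-(L_{10}v)\circ(L_{10}v)=\Xi_p(v,w)\,\theta. \tag{5}$$

*Proof.* Let $F_i=L_0v_i$. Then

$$L_{100}v_i-L_{010}v_i=(L_1L_0-L_0L_1)F_i=\sum_k(\partial_{v_p}f_k)\,\partial_{x_k}F_i .$$

The only voltage in $F_i$ is $v_i$. The voltage terms of the sum therefore add up to $(\partial_{v_p}F_i)(\partial_{v_i}F_i)$. This equals $(L_{10}v_i)^2$, both being zero when $i\ne p$. A gate contributes to the sum only if it belongs to a current of neuron $i$ and is driven by $v_p$. Such a gate is visible, and these terms add up to the $i$th entry of $\Xi_p\theta$. ∎

Each term on the left of (5) can depend on the hidden network. The next example shows how this dependence cancels.

**Example 1.** Take a passive membrane with a varying synaptic conductance, $\dot v=-(g_0+g_1t)v+u$. To second order, a unit impulse at time $t'$ changes $v(t)$ by

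$$1-g_0(t-t')+(g_0^2-g_1)\tfrac12(t-t')^2-g_1\,t'(t-t').$$

The coefficients $-g_0$, $g_0^2-g_1$ and $-g_1$ play the roles of $L_{10}v$, $L_{100}v$ and $L_{010}v$. The left side of (5) is zero for all $g_0$ and $g_1$. △

**Remark 1.** For one neuron at equilibrium, $-c_1\Xi_1\theta$ is the coefficient of $1/s$ in the high-frequency expansion of the admittance. It is the sum of the inverse phenomenological inductances of [17], and is related to the dynamic input conductances of [18]. Identity (5) isolates this quantity at any state, including during a spike.

### C. Measuring the regression with pulses

Given a bounded function $U$ on $[0,1]$, define iterated integrals by

$$E_\emptyset=1,\qquad E_{\omega0}(r)=\int_0^rE_\omega,\qquad E_{\omega1}(r)=\int_0^rUE_\omega .$$

**Lemma 1.** *For every $N$ there is a step function $U$ with values $\pm1$ for which the functions $E_\omega$, $|\omega|\le N$, are linearly independent.*

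*Proof.* See Appendix B. ∎

Fix such a $U$ for $N=\max\{2d,3\}$. Inverting the Gram matrix of the $E_\omega$ gives piecewise polynomial kernels $K_\omega$ such that $\int_0^1K_\omega E_{\omega'}$ is one if $\omega'=\omega$, and zero for all other $|\omega'|\le N$.

A *pulse* with site $p$, sign $\xi=\pm1$, length $h\le1$ and baseline $\|u^0\|\le\bar u-B$ is the input

$$u(t_*+hr)=u^0+\xi\,c_p\,U(r)\,\mathbf e_p,\qquad 0\le r\le1 .$$

Its *readouts* are

$$Z_\omega=\xi\,h^{-|\omega|}\int_0^1K_\omega(r)\,y(t_*+hr)\,dr,\qquad \omega\in\{10,\,100,\,010\}. \tag{6}$$

Let $|\omega|_1$ be the number of ones in $\omega$, and put

$$\Pi_m(r)=\sum_{|\omega|\le m}h^{|\omega|}\xi^{|\omega|_1}\,(L_\omega v)(x(t_*))\,E_\omega(r).$$

**Lemma 2.** *Under Assumption 1, the following hold uniformly in $r\in[0,1]$.*

*(a) At depth $d$, $\;v(t_*+hr)=\Pi_{2d}(r)+O(h^{2d+1})$.*

*(b) In every network, $\;v(t_*+hr)=\Pi_3(r)+h^3D(r)+O(h^4)$. Here $D=O(1)$, and for given $x(t_*)$, baseline and hidden inputs, $D$ does not depend on $\xi$.*

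*Moreover, for $|\omega|\le N$, the signal $(L_\omega v)(x(t))$ and its Lipschitz constant are $O(1)$.*

*Proof.* See Appendix C. ∎

### D. RLS-based adaptive observer

At the times $t_k=kT$, with $k\geq1$ and $T>2$, apply a pulse with site $p_k$, length $h_k$ and sign $+1$. The baselines and the input between pulses may be chosen by any causal rule. From the readouts of the $k$th pulse, form

$$Y_k=Z_{100}-Z_{010}-Z_{10}\circ Z_{10}. \tag{7}$$

The observer combines the gate observer of [1] with an RLS update:

$$\begin{aligned}
\dot{\hat w}&=A(y)\hat w+b(y), & \Psi_k&=\Xi_{p_k}\big(y(t_k),\hat w(t_k)\big),\\
R_k&=e^{-\alpha}R_{k-1}+\Psi_k^{\mathsf T}\Psi_k, \quad& \hat\theta_k&=\hat\theta_{k-1}+R_k^{-1}\Psi_k^{\mathsf T}\big(Y_k-\Psi_k\hat\theta_{k-1}\big).
\end{aligned}\tag{8}$$

Here $\alpha\ge0$, $R_0\succ0$, $\hat w(0)$ lies in the unit cube, and $\hat\theta_0$ is arbitrary. No observer state represents a hidden neuron or synapse.

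**Assumption 2.** There are $k_0\in\mathbb N$ and $\beta>0$ such that $\sum_{l=k+1}^{k+k_0}\Psi_l^{\mathsf T}\Psi_l\succeq\beta I$ for all $k\ge0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the network have depth $d\ge2$. Let $\alpha>0$ and $h_k\in(0,1]$, with $h_k\geq\delta$. Then for $k\ge k_0$,*

$$\|\hat\theta_k-\theta\|\le Ce^{-\alpha k}\|\hat\theta_0-\theta\|+C\sum_{l=1}^ke^{-\alpha(k-l)}\Big(h_l^{2d-2}+\delta h_l^{-3}+e^{-\lambda t_l}\Big). \tag{9}$$

*In particular, if $\delta=0$ and $h_k$ decreases geometrically, then $\hat\theta_k\to\theta$ exponentially fast. If $\delta>0$ and $h_k=\delta^{1/(2d+1)}$, then*

$$\limsup_{k\to\infty}\|\hat\theta_k-\theta\|\le C\delta^{(2d-2)/(2d+1)}.$$

*Proof.* See Appendix D. ∎

A hidden network may silence the recorded neurons, so excitation cannot be left to their spontaneous activity. Feedback enforces it under an explicit condition on the kinetics.

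**Assumption 3.** On each recorded neuron, the visible gates driven by the same voltage have distinct half-activations.

**Proposition 2.** *Let Assumptions 1 and 3 hold. There are a periodic sequence of sites $p_k$ and holding potentials $v^\star_k\in[-B,B]^n$, and constants $\gamma,T,\delta_0>0$, with the following property. Suppose that $\delta\le\delta_0$ and*

$$u(t)=\operatorname{sat}\big(\gamma(v_k^\star-y(t))\big)\qquad\text{for } t_k-T+2\le t<t_k, \tag{10}$$

*where $\operatorname{sat}$ clips each entry to $[-\bar u,\bar u]$. Then Assumption 2 holds, with the same $k_0$ and $\beta$ for all networks, all hidden inputs, and all admissible $u$ at the remaining times.*

*Proof.* See Appendix E. ∎

Together, these results determine the optimal accuracy.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with two synaptic types of different reversal potentials in the list. For each $d\ge1$ there are $C,\delta_0>0$ such that*

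$$C^{-1}\delta^{\frac{2d-2}{2d+1}}\le\mathcal E_d(\delta)\le C\,\delta^{\frac{2d-2}{2d+1}},\qquad 0<\delta\le\delta_0 .$$

*Furthermore, $\mathcal E_1(0)>0$, and $\mathcal E_d(0)=0$ for $d\ge2$.*

*Proof.* For $d\ge2$, the upper bounds follow from Theorem 2 and Proposition 2. For $d=1$, take $\hat\theta=0$.

For the lower bounds, run any scheme on the network of Theorem 1, with resting hidden neurons and $e=0$. This produces signals $u$ and $y=v$. Take $\theta'$ at the largest distance from $\theta$ allowed in part (ii). Give the modified network the same input $u$ and the measurement error $e=v-v'$. Its measured output is again $y$, so this is a closed-loop solution with the same estimates. One of the two asymptotic errors is therefore at least $\|\theta'-\theta\|/2$. For $d=1$ and $\delta=0$, use part (i) with $L=\bar u$. ∎

The exponents are $0,\ 2/5,\ 4/7,\ 2/3,\dots$ They reflect two relative degrees. Through a visible gate, a pulse reaches the third derivative of $v$. A hidden input reaches no derivative of order below $2d+1$.

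## IV. Estimation without a bound on the depth

If a cell presynaptic to the recorded circuit has a fluctuating input of its own, the depth is only 1. The hidden input constructed in Theorem 1 then depends on the present value of $u$. Under a deterministic scheme this value is predictable, and random signs make it unpredictable.

At $t_k$, apply two consecutive pulses with the same site, baseline and length $h_k$, designed with $N=3$. Their signs $\xi_k$ and $\xi_k'$ are fair coin tosses, all independent. Every other choice of input is a causal function of the measurements and of the signs already used. Let $Z$ and $Z'$ be the readouts of the two pulses, and replace (7) by

$$Y_k=Z_{100}-Z_{010}-Z_{10}\circ Z_{10}'. \tag{11}$$

The second pulse avoids squaring the noise in $Z_{10}$.

**Theorem 4.** *Let Assumption 1 hold, with no restriction on the depth. Let the network, the initial states, the hidden inputs and the error $e$ be fixed independently of the signs. Suppose that Assumption 2 holds with the same constants for all sign sequences, as it does in Proposition 2. Then the observer (8), (11), with $\alpha=0$ and $h_k=k^{-1/10}$, satisfies*

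$$\limsup_{k\to\infty}\|\hat\theta_k-\theta\|\le C\delta\qquad\text{almost surely.}$$

*In particular, $\hat\theta_k\to\theta$ almost surely when $\delta=0$.*

*Proof.* See Appendix F. ∎

**Remark 2.** The hidden inputs need not be stationary, continuous or centred. The hidden *voltages* may react to the pulses through any recurrent synapses. The independence hypothesis cannot be dropped, since Theorem 1(i) with $d=1$ applies to each realization of $u$.

## V. Application to conductance-based models

**Example 2.** Record one Hodgkin–Huxley neuron, so that $\theta=(\mu_{\rm Na},\mu_{\rm K})^{\mathsf T}$. For each gate write $\Gamma_w=\partial_v[(\sigma_w(v)-w)/\tau_w(v)]$. Then

$$\Xi_1^{\mathsf T}=-\frac1c\begin{pmatrix}(v-\nu_{\rm Na})\big(3m_{\rm Na}^2h_{\rm Na}\Gamma_{m_{\rm Na}}+m_{\rm Na}^3\Gamma_{h_{\rm Na}}\big)\\[2pt] 4(v-\nu_{\rm K})\,m_{\rm K}^3\,\Gamma_{m_{\rm K}}\end{pmatrix}.$$

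The half-activations used in [1] are $-40$, $-62$ and $-53$ mV, so Assumption 3 holds. By Proposition 2 and Theorem 4, one noise-free electrode recovers both conductances inside any network satisfying Assumption 1. △

**Example 3.** Record only the first neuron of the half-center oscillator of [1], with constant conductances. Then $\theta=(\mu_{\rm Na},\mu_{\rm K},\mu_{\rm Ca})^{\mathsf T}$, and the five visible gates have distinct half-activations. For small $\delta$, the clamp (10) gives the following guarantees.

- If the second neuron has a constant input, Theorem 2 applies for every $d$. An error $O(\delta^{1-\epsilon})$ is achievable for each fixed $\epsilon>0$.
- Suppose the second neuron also receives synapses from a driven network that makes no synapse onto the first. The depth is 2, and the error is $O(\delta^{2/5})$.
- If that network contacts both neurons, Theorem 4 gives the error $O(\delta)$ under its independence hypothesis. △

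## VI. Concluding remarks

The gated conductances of a recorded circuit can be estimated without a model of the surrounding network. In the worst case this requires an applied current with rapid variations, and at depth 1 it also requires randomization.

The results concern single-compartment neurons, chemical synapses, ideal electrodes and known visible kinetics. The readouts estimate third-order quantities, so the constants may be large, and we have not tested the observer numerically. We do not claim that the bound of Theorem 4 is optimal among randomized schemes. A natural next step is to estimate uncertain kinetics from (5), as the augmented observer of [1] does from the voltage equation.

## Appendix: Proofs

### A. Proof of Theorem 1

*Step 1: the hidden network.* Let $\nu_+\ne\nu_-$ be the two reversal potentials, and pick $\nu_0\in[-B,B]$ different from both. To each recorded neuron attach two chains of $d$ passive neurons, one for each synaptic type. A chain with reversal potential $\nu$ has voltages $z_l$ and gates $s_l$ obeying

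$$\dot z_1=\nu_0-z_1+u_{\rm h},\qquad \dot z_l=\nu_0-z_l+s_{l-1}(\nu-z_l)\quad(l\ge2),$$
$$\dot s_l=a\sigma(z_l)(1-s_l)-bs_l .$$

Only its first neuron is driven. Its last gate $s_d$ acts on the recorded neuron with a maximal conductance $\mu>0$. We take $\mu$ small enough that Assumption 1 holds for all $\theta'$ near $\theta$. The network has depth $d$.

For $u_{\rm h}=0$, a chain has an equilibrium with $0<s_l^*<1$ and $z_l^*\ne\nu$. This is its resting state. Near it, the equations can be solved backwards:

$$z_l=\sigma^{-1}\Big(\frac{\dot s_l+bs_l}{a(1-s_l)}\Big),\qquad s_{l-1}=\frac{\dot z_l+z_l-\nu_0}{\nu-z_l},\qquad u_{\rm h}=\dot z_1+z_1-\nu_0 .$$

Thus the states are smooth functions of $s_d,\dots,s_d^{(2d-1)}$, and $u_{\rm h}$ is a smooth function of $s_d,\dots,s_d^{(2d)}$. Every signal $s_d$ with $\|s_d-s_d^*\|_{2d}$ small enough is therefore produced by an admissible input and initial state.

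Deviations $\tilde s_\pm$ of the two last gates add the current $\mu\tilde s_+(\nu_+-v_i)+\mu\tilde s_-(\nu_--v_i)$ to neuron $i$. Since $\nu_+\ne\nu_-$, its slope and intercept in $v_i$ can be assigned independently. Hence there is $\eta>0$ such that the chains can add to $\dot v$ any term

$$P(t)\circ v+Q(t),\qquad \|P\|_{2d},\ \|Q\|_{2d}\le\eta. \tag{12}$$

*Step 2: part (i).* Write the dynamics with resting chains as $\dot v=F(v,w)+c^{-1}u$, where $c=\operatorname{diag}(c_1,\dots,c_n)$. Let $\Delta=\theta'-\theta$, with $\|\Delta\|\le1$. Along the reference trajectory, define signals $P_0$ and $Q_0$ by

$$\Phi(z,w(t))\Delta=P_0(t)\circ z+Q_0(t)\qquad\text{for all } z\in\mathbb R^n .$$

They are polynomials in $w(t)$ with coefficients $O(\|\Delta\|)$.

If $\|u\|_{2d-2}\le L$, repeated differentiation of (1) and (3) bounds $\|v\|_{2d-1}$ and $\|w\|_{2d}$ in terms of $L$. For small $\Delta$, the choice $P=-P_0$, $Q=-Q_0$ then satisfies (12). With this choice, $(v,w)$ also solves the equations with parameter $\theta'$.

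*Step 3: part (ii).* For a general input we only have $\|P_0\|_2,\|Q_0\|_2\le C\|\Delta\|$. We let the chains cancel a smoothed version of the mismatch, and absorb the rest in a small change of the voltage.

Let $h=\delta^{1/(2d+1)}$. Take $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$ and $\int r\varphi(r)\,dr=0$, and define

$$(Sg)(t)=\int_0^1\varphi(r)\,g(t-hr)\,dr .$$

Extend $P_0$ and $Q_0$ to $[-1,0)$ by their tangent lines at zero. For $g\in\{P_0,Q_0\}$,

$$\|g-Sg\|_0\le C\|\Delta\|h^2,\qquad \|Sg\|_{2d}\le C\|\Delta\|h^{2-2d}. \tag{13}$$

The first bound is Taylor's formula. For the second, put up to two derivatives on $g$ and the others on $\varphi$.

For a continuous $\tilde v$ with $\|\tilde v\|_0\le1$, let $v'=v+\tilde v$, and let $w'$ be the solution of (3) driven by $v'$ with $w'(0)=w(0)$. Define

$$H[\tilde v]=F(v',w')+\Phi(v',w')\Delta-F(v,w)-(SP_0)\circ v'-SQ_0$$

for $t\ge0$, and $H[\tilde v]=0$ for $t<0$. By (13), $\|H[0]\|_0\le C\|\Delta\|h^2$. By (4), $H$ has Lipschitz constant at most $C$ in the supremum norm.

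Put $\bar\varphi(r)=\int_r^1\varphi$, and consider the equation

$$\tilde v(t)=\int_{t-h}^t\bar\varphi\Big(\frac{t-t'}h\Big)H[\tilde v](t')\,dt'. \tag{14}$$

The right side has Lipschitz constant at most $Ch$ in $\tilde v$, and norm at most $C\|\Delta\|h^3$ at $\tilde v=0$. For small $h$ it is a contraction of the unit ball. Its fixed point satisfies $\tilde v(0)=0$ and

$$\|\tilde v\|_0\le C\|\Delta\|h^3,\qquad \|H[\tilde v]\|_0\le C\|\Delta\|h^2 .$$

Putting all derivatives on $\varphi$ then gives $\|SH[\tilde v]\|_{2d}\le C\|\Delta\|h^{2-2d}$.

Since $\bar\varphi(0)=1$ and $\bar\varphi(1)=0$, differentiating (14) gives $\dot{\tilde v}=H[\tilde v]-SH[\tilde v]$. Therefore

$$\dot v'=F(v',w')+\Phi(v',w')\Delta+c^{-1}u+P\circ v'+Q,$$

where $P=-SP_0$ and $Q=-SQ_0-SH[\tilde v]$.

Now let $\|\Delta\|\le\varepsilon_0h^{2d-2}$. Then $\|P\|_{2d},\|Q\|_{2d}\le C\varepsilon_0$ and $\|\tilde v\|_0\le C\varepsilon_0h^{2d+1}=C\varepsilon_0\delta$. For small $\varepsilon_0$, (12) holds and $\|v'-v\|_0\le\delta$. ∎

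### B. Proof of Lemma 1

First take a measurable $U$ with values $\pm1$ that assumes each value on a set of positive measure in every subinterval. Suppose $\sum_{|\omega|\le N}k_\omega E_\omega=0$. Evaluating at zero gives $k_\emptyset=0$, which settles $N=0$.

For $N\geq1$, differentiation gives $S_0+US_1=0$ almost everywhere, where $S_i=\sum_{|\omega|<N}k_{\omega i}E_\omega$ is continuous. Each of $S_0+S_1$ and $S_0-S_1$ vanishes on a dense set, so $S_0=S_1=0$. By induction on $N$, all coefficients vanish.

The Gram determinant of the $E_\omega$ is therefore positive. It is continuous under $L^1$ convergence of inputs bounded by one. It remains to approximate $U$ in $L^1$ by step functions with values $\pm1$. ∎

### C. Proof of Lemma 2

*Step 1: bounds independent of the network size.* For a smooth function $g$ of the state, let

$$|g|_m=\max_{0\le l\le m}\ \sup_{x\in X}\sum_{k_1,\dots,k_l}\big|\partial_{x_{k_1}}\cdots\partial_{x_{k_l}}g(x)\big| .$$

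Each component $f_k$ is a linear combination, with bounded total weight, of functions of at most three variables taken from a fixed finite family. Hence $|f_k|_m\le C$ for each fixed $m$. For any smooth vector field $q$, Leibniz's rule gives

$$|L_qg|_m\le2^m\max_k|q_k|_m\;|g|_{m+1},$$

where $L_q$ is the Lie derivative along $q$. We apply this to $f$, to $\partial_{v_p}$, and, for each fixed $t$, to the constant field

$$q(t)=\sum_{i\text{ driven}}c_i^{-1}u_i(t)\,\partial_{v_i}.$$

Any iterated derivative of a recorded voltage along at most $N$ of these fields thus has $|\cdot|_1\le C$. Since $X$ is convex and $\|\dot x\|\le C$, such a function is bounded and Lipschitz along trajectories, with constants $O(1)$. This proves the last claim of the lemma.

*Step 2: levels.* Let $\operatorname{dist}(i)$ be the least number of synapses on a path from neuron $i$ to a recorded neuron. It is zero for recorded neurons, and infinite if there is no path. Give $v_i$ the level $2\operatorname{dist}(i)$, and give the gates of the currents in $\mathcal J_i$ the level $2\operatorname{dist}(i)+1$.

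By (1) and (2), the equation of a variable of level $l$ involves only variables of level at most $l+1$. Hence $L_\omega v$ involves only variables whose level is at most the number of zeros in $\omega$. Driven voltages have level at least $2d$. During a pulse,

$$\frac{d}{dt}L_\omega v=L_{0\omega}v+\xi\,U\Big(\frac{t-t_*}h\Big)L_{1\omega}v+L_{q(t)}L_\omega v, \tag{15}$$

and the last term is zero if $\omega$ has fewer than $2d$ zeros.

*Step 3: expansion.* Integrate (15) and substitute it into itself for all words with $|\omega|\le2d-1$. No term in $q$ appears. The result is $\Pi_{2d-1}$ plus $2d$-fold integrals of the functions $L_\omega v$ with $|\omega|=2d$. By Step 1, replacing the state by $x(t_*)$ changes these integrands by $O(h)$. This proves (a).

For (b), do the same for $|\omega|\le2$. Only $\omega=00$ can produce a term in $q$, namely the triple integral of $L_{q(t)}L_{00}v$. Replacing the state by $x(t_*)$ in all triple integrals gives (b), with

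$$D(r)=\int_0^r\frac{(r-r')^2}2\,\big(L_{q(t_*+hr')}L_{00}v\big)(x(t_*))\,dr' .\qquad∎$$

### D. Proof of Theorem 2

Write $h=h_k$ and $\epsilon=h^{2d-2}+\delta h^{-3}$. Each word in (6) contains exactly one letter 1. By Lemma 2(a) and the choice of the kernels,

$$Z_\omega=(L_\omega v)(x(t_k))+O\big(h^{3-|\omega|}\epsilon\big).$$

The error in $Z_{10}\circ Z_{10}$ is $O(h\epsilon+h^2\epsilon^2)$. This is $O(\epsilon)$, because $\delta\le h$ implies $h^2\epsilon\le2$. Proposition 1 now gives $Y_k=\Xi_{p_k}(v(t_k),w(t_k))\theta+O(\epsilon)$. By (4),

$$\Psi_k=\Xi_{p_k}(v(t_k),w(t_k))+O(\delta+e^{-\lambda t_k}). \tag{16}$$

Hence the residual $\eta_k=Y_k-\Psi_k\theta$ is $O(\epsilon+e^{-\lambda t_k})$.

From (8), $R_k(\hat\theta_k-\theta)=e^{-\alpha}R_{k-1}(\hat\theta_{k-1}-\theta)+\Psi_k^{\mathsf T}\eta_k$. Therefore

$$R_k(\hat\theta_k-\theta)=e^{-\alpha k}R_0(\hat\theta_0-\theta)+\sum_{l=1}^ke^{-\alpha(k-l)}\Psi_l^{\mathsf T}\eta_l. \tag{17}$$

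The $\Psi_l$ are bounded, and Assumption 2 gives $R_k\succeq\beta e^{-\alpha k_0}I$ for $k\ge k_0$. This proves (9). The two special cases follow by substitution. ∎

### E. Proof of Proposition 2

*Step 1: steady-state regressors.* Let $w_\infty(v)=-A(v)^{-1}b(v)$ and $\Xi_p^\infty(v)=\Xi_p(v,w_\infty(v))$. Suppose that $\Xi_p^\infty(v)\vartheta=0$ for all $p$ and all $v\in[-B,B]^n$. We claim that $\vartheta=0$.

Row $i$ of this equation reads

$$\sum_j\vartheta_j\,(v_i-\nu_j)\,g_j(v_p)=0, \tag{18}$$

where the sum is over the visible currents of neuron $i$ that are driven by $v_p$. For an intrinsic current with gate exponents $n_l$, and for a synapse, respectively,

$$g_j=\Big(\prod_l\sigma_l^{n_l}\Big)\sum_l\frac{n_l(1-\sigma_l)}{\kappa_l\tau_l},\qquad g_j=\frac{a_jb_j\,\sigma_j(1-\sigma_j)}{\kappa_j(a_j\sigma_j+b_j)} .$$

If $i\ne p$, fix $v_i$ different from every $\nu_j$. In either case (18) extends to an identity between meromorphic functions of $v_p\in\mathbb C$.

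Suppose some $\vartheta_j$ in (18) is nonzero, and discard the terms with zero coefficients. Among the remaining gates, take the one with the largest half-activation $\rho$. Its sigmoid has simple poles at the points $\rho+\mathrm i\pi\kappa(2k+1)$. At such a point, with $k$ large:

- Every other sigmoid is finite by Assumption 3, and sigmoids have no zeros.
- Every $\tau_l$ is nonzero, since it is either a positive constant or tends to infinity in modulus along vertical lines.
- No denominator $a_j\sigma_j+b_j$ vanishes, since its zeros have real part $\rho_j-\kappa_j\log(1+a_j/b_j)<\rho$.
- No factor $v_i-\nu_j$ vanishes.

So exactly one term of (18) has a pole there. Its order is $n_l+1$ for an intrinsic gate and one for a synaptic gate. This is a contradiction. Every visible current occurs in (18) for some $i$ and $p$, so the claim follows.

By finite dimensionality, finitely many pairs $(p_k,v_k^\star)$, $1\le k\le k_0$, already give matrices with trivial common kernel. Thus for some $\beta>0$,

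$$\sum_{k=1}^{k_0}\Xi^\infty_{p_k}(v_k^\star)^{\mathsf T}\,\Xi^\infty_{p_k}(v_k^\star)\succeq2\beta I .$$

Repeat these pairs periodically.

*Step 2: the clamp.* Under (10), suppose $v_i\ge v^\star_{k,i}+\delta+\bar u/\gamma$. Then $u_i=-\bar u$, and $\nu-v_i\le2B$ for every reversal potential $\nu$. Hence $c_i\dot v_i\le2B^2-\bar u<0$, whatever the hidden network does. The symmetric bound holds below the holding potential.

After a time at most $T_0=2Bv_{\max}/(\bar u-2B^2)$, and until $t_k$, we therefore have $\|y-v_k^\star\|\le2\delta+\bar u/\gamma$. For $T>T_0+2$, (4) gives

$$\Psi_k=\Xi_{p_k}^\infty(v_k^\star)+O\big(\delta+\gamma^{-1}+e^{-\lambda(T-2-T_0)}\big),$$

with a constant independent of $\gamma$ and $T$. For large $\gamma$ and $T$ and small $\delta_0$, every sum of $k_0$ consecutive matrices $\Psi_l^{\mathsf T}\Psi_l$ is at least $\beta I$. ∎

### F. Proof of Theorem 4

By independence, we may regard everything except the signs as deterministic. Let $\mathcal F_k$ be generated by the signs used before $t_k$, and write $\mathbb E_k$ for the conditional expectation given $\mathcal F_k$. The state $x(t_k)$, the site, the baseline and $\Psi_k$ are $\mathcal F_k$-measurable. Write $h=h_k$.

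By Lemma 2(b), the readouts of the first pulse satisfy

$$Z_\omega=(L_\omega v)(x(t_k))+\xi_kW_\omega+O(h^{4-|\omega|}), \tag{19}$$

where

$$W_\omega=h^{-|\omega|}\int_0^1K_\omega(r)\big(h^3D(r)+e(t_k+hr)\big)\,dr .$$

The vector $W_\omega$ is $\mathcal F_k$-measurable and is $O((h^3+\delta)h^{-|\omega|})$. Put $G=(L_{10}v)(x(t_k))$ and $G_1=(L_{010}v)(x(t_k))$. Averaging (19) over $\xi_k$ gives

$$\mathbb E_k[Z_{100}-Z_{010}]=(L_{100}v-L_{010}v)(x(t_k))+O(h),\qquad \mathbb E_kZ_{10}=G+O(h^2).$$

Equation (1) is affine in the voltage, so $L_{10}v$ depends on gates only. Its time derivative is therefore $L_{010}v$, which is Lipschitz in time by Lemma 2. Applying (19) to the second pulse and averaging over $\xi_k'$ gives

$$\mathbb E[Z_{10}'\mid\mathcal F_k,\xi_k]=(L_{10}v)(x(t_k+h))+O(h^2)=G+hG_1+O(h^2).$$

The vector $G+hG_1$ is $\mathcal F_k$-measurable, and $Z_{10}=O(1+\delta h^{-2})$. It follows that

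$$\mathbb E_k[Z_{10}\circ Z_{10}']=(\mathbb E_kZ_{10})\circ(G+hG_1)+O(h^2+\delta)=G\circ G+O(h+\delta).$$

By Proposition 1 and (16), the residual $\eta_k=Y_k-\Psi_k\theta$ satisfies

$$\mathbb E_k\eta_k=O(h_k+\delta+e^{-\lambda t_k}).$$

Also, $\eta_k$ is $\mathcal F_{k+1}$-measurable, and (19) gives $\eta_k=O(h_k^{-4})=O(k^{2/5})$.

Since $\sum_k k^{-6/5}<\infty$, the partial sums of $\sum_kk^{-1}\Psi_k^{\mathsf T}(\eta_k-\mathbb E_k\eta_k)$ form a martingale bounded in $L^2$. They converge almost surely. Kronecker's lemma and the bound on $\mathbb E_k\eta_k$ then give

$$\limsup_{k\to\infty}\ \Big\|\frac1k\sum_{l=1}^k\Psi_l^{\mathsf T}\eta_l\Big\|\le C\delta\qquad\text{almost surely.}$$

For $\alpha=0$, Assumption 2 gives $R_k\succeq\lfloor k/k_0\rfloor\beta I$. The theorem follows from (17). ∎
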